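\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\rd}{\mathrm{R}}
\newcommand{\up}{\mathrm{U}}
\newcommand{\ow}{\mathrm{W}}

\begin{document}
\title{Service Rate Region of Content Access and Update in Coded Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the service rate region of $K$ files on $N$ nodes, each the size of one file, when requests may change files as well as read them. A request is a read, an additive update, or an overwrite. It is executed atomically and costs one service at each node it visits. For every fixed polytope $\D$ of demands, we show that the least number of nodes that serves $t\D$ is $(\Phi(\D)+o(1))t^2$ as $t\to\infty$, where $\Phi(\D)$ is the value of an explicit linear optimization problem (zero for read-only demands). The lower bound holds even for nonlinear systems with unlimited storage per node, and binary linear systems attain it. They still attain it when each file is replaced by $t^{2-\varepsilon}$ files that share its demand in unknown proportions. For reads and updates we also obtain exact results. A single file that is read and updated at rate $2^{m-1}$ each needs $4^m$ nodes, and the same number of nodes serves $\binom{2m}{m}$ files with these total rates.
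\end{abstract}

\section{Introduction}

Much of the content held in the cloud changes while it is being used. Counters, shared documents and model parameters are read and modified by many users at once, and it is hard to predict which of them will be popular. A provider would therefore like to fix one storage layout in which all of the nodes can work for whichever files are in demand.

Coding across files offers this flexibility, and the \emph{service rate region} measures it \cite{aktas17,anderson,survey}. The region is the set of request rates that a system can sustain. Anderson \emph{et al.} \cite{anderson} studied it for replicas combined with a maximum-distance-separable (MDS) core, with the aim of making it as large as possible. Later work treats MDS, Hamming and Reed--Muller codes \cite{ly,hamming,yu}. The design problem asks for the fewest nodes whose region covers a given set of demands \cite{survey,kkss,kilic}. In \cite{kkss} it is solved for two files, binary codes, and bounds on the individual and total rates.

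These works consider reads only, and there flexibility is expensive. If each of $N$ unit-rate nodes could hold all $K$ files, every demand of total rate $N$ could be served. With one file's worth of data per node, an MDS core guarantees total rate $N/K$ \cite{anderson}. No binary linear code guarantees more than $N/(2-2^{1-K})$ \cite{kkss}, and a binary code that guarantees a constant fraction of $N$ has $N\ge K^{1+\Omega(1)}$ \cite{kt}.

In all of these systems a node stores a fixed function of the files. Some node must then take part in every update of a given file, so no file can be updated faster than one node can work. Quorum systems remove this limit by letting replicas disagree \cite{gifford,herlihy,maekawa}, and their throughput is analyzed in \cite{naorwool,whittaker}. However, a node then holds a copy of each file that it serves. If nodes have the size of one file, $K$ files need $K$ separate quorum systems.

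In this paper, we add updates and overwrites to the service rate model and solve the resulting design problem asymptotically. The cost of flexibility disappears: to first order, nodes that hold one file's worth of data are as good as nodes with unlimited storage.
\begin{enumerate}
\item For a fixed polytope $\D$ of demands and $t\to\infty$, the least number of nodes that serves $t\D$ is $(\Phi(\D)+o(1))t^2$, with $\Phi$ defined in \eqref{eq:phi}. This remains true if each file is replaced by up to $t^{2-\varepsilon}$ files that divide its demand arbitrarily (Theorem~\ref{thm:main}). When $\Phi(\D)>0$, this is nearly as many files as there are nodes.
\item A file that is read at rate $\lambda$ and updated at rate $\omega$ needs $4\lambda\omega$ nodes. If $2\lambda$ and $2\omega$ are multiples of $2^a$ and $2^b$, exactly this many nodes serve $\binom{a+b}{a}$ files with these total rates (Theorem~\ref{thm:exact}).
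\end{enumerate}
As in \cite{anderson,naorwool}, we count visits to nodes and do not model synchronization delay. For read-only demands $\Phi$ vanishes, and our results do not settle that case.

Our problem differs from those of read-write codes \cite{mense} and locally updatable codes \cite{cko}, which limit the number of symbols that one operation touches. Here the quantity of interest is the load on the busiest node under unknown demand. The closest earlier bound is that of Naor and Wool \cite{naorwool} for one quorum system, and our converse extends their counting argument. The constructions use Reed--Muller codes, an idea of Gargano, K\"orner and Vaccaro \cite{gkv}, and a covering theorem of Pippenger and Kahn, each credited where it appears.

Sec.~\ref{sec:prelim} sets up the model. Sec.~\ref{sec:exact} gives the exact result for reads and updates. Sec.~\ref{sec:cores} constructs the cores that take the place of MDS cores, and Sec.~\ref{sec:main} uses them to treat arbitrary demands.

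\section{Preliminaries}\label{sec:prelim}

Files $f_1,\dots,f_K$ take values in $\Sigma=\F_2^B$, where $B\ge1$. There are $N$ nodes, each with service rate $1$. We write $[n]=\{1,\dots,n\}$. A request for $f_k$ has one of three \emph{kinds}:
\begin{itemize}
\item a \emph{read} ($\rd$) returns $f_k$;
\item an \emph{update} ($\up$) with argument $x$ replaces $f_k$ by $f_k+x$;
\item an \emph{overwrite} ($\ow$) with argument $x$ replaces $f_k$ by $x$.
\end{itemize}
A writer who knows the old content can express any change as an update. The \emph{type} of a request is the pair formed by its file and its kind.

A \emph{storage system} gives each node a set of states and an initial state, and gives each type a nonempty finite list of \emph{groups}. A group is a set of nodes together with a rule for executing the request. The rule sees only the argument and the states of these nodes, and it may change only these states. In particular, users share no memory or clock. Read groups play the role of the repair groups of \cite{anderson}.

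All files are initially zero. We require that in every finite sequence of requests, executed one after another by any groups of the proper types, each read returns the current value of its file. The system has \emph{unit size} if every node has state set $\Sigma$. This forces $K\le N$.

A \emph{demand} $\boldsymbol\lambda=(\lambda_\tau)\in\mathbb R_{\ge0}^{3K}$ gives an arrival rate for each type $\tau$. A \emph{splitting} of $\boldsymbol\lambda$ gives each group $G$ a rate $\gamma_G\ge0$, so that the rates of the groups of type $\tau$ sum to $\lambda_\tau$. Let $\ell_\tau(\nu)$ be the total rate of the groups of type $\tau$ that contain node $\nu$. The \emph{service rate region} $\mathcal S$ is the set of demands that have a splitting with
\begin{equation}\label{eq:load}
\sum_\tau \ell_\tau(\nu)\le1\qquad\text{for all }\nu\in[N].
\end{equation}
It is convex and closed under decreasing coordinates.

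Two kinds \emph{conflict} unless both are $\rd$ or both are $\up$. Two types conflict if they have the same file and conflicting kinds. The following is the usual quorum intersection argument \cite{herlihy,naorwool}.

\begin{lemma}\label{lem:meet}
In any storage system, groups of conflicting types intersect. Hence, if $\ell$ and $\ell'$ come from splittings of $\boldsymbol\lambda$ and $\boldsymbol\lambda'$, and the types $\tau,\tau'$ conflict, then
\begin{equation}\label{eq:meet}
\sum_{\nu\in[N]}\ell_\tau(\nu)\,\ell'_{\tau'}(\nu)\ge\lambda_\tau\lambda'_{\tau'}.
\end{equation}
\end{lemma}
\begin{proof}
Let $G$ be an update or overwrite group for $f_k$, used with an argument $x\ne0$, and start from the initial state. A read group for $f_k$ that is disjoint from $G$ gives the same answer before and after $G$ acts, which is incorrect. Suppose that an overwrite group $G'$ for $f_k$, used with argument $0$, is disjoint from $G$. Then both orders of $G$ and $G'$ lead to the same state. One order leaves $f_k=0$ and the other leaves $f_k=x$, so a subsequent read fails in one of them.

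The left side of \eqref{eq:meet} equals $\sum\gamma_G\gamma'_{G'}|G\cap G'|$, summed over groups $G$ of type $\tau$ and $G'$ of type $\tau'$. The inequality follows.
\end{proof}

All of our constructions have the following form.

\begin{lemma}\label{lem:linear}
Give each read or overwrite group $G$ a vector $\phi_G\in\F_2^N$, and each update or overwrite group $G$ a vector $\psi_G\in\F_2^N$, with supports inside $G$. Suppose that, whenever both vectors are defined,
\begin{equation}\label{eq:gram}
\langle\phi_G,\psi_{G'}\rangle=
\begin{cases}1,&\text{if $G,G'$ serve the same file},\\0,&\text{otherwise.}\end{cases}
\end{equation}
Then these are the groups of a unit-size storage system.
\end{lemma}
\begin{proof}
The state $y\in\Sigma^N$ starts at $0$. A read returns $\langle\phi_G,y\rangle$. An update adds $x\psi_G$ to $y$, and an overwrite adds $(x-\langle\phi_G,y\rangle)\psi_G$. By \eqref{eq:gram} and induction, $\langle\phi_G,y\rangle$ always equals the current value of the file of $G$.
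\end{proof}

We call such a system \emph{linear}. The union of a read group and an update group for one file is an overwrite group, so overwrite groups need not be specified when there is no demand for them.

\begin{example}\label{ex:square}
Arrange four nodes in a $2\times2$ array. File $f_1$ is read by adding the two nodes of either row, and is updated by adding $x$ to both nodes of either column. For $f_2$, exchange rows and columns. A row meets a column once, and it meets a row in zero or two nodes, so \eqref{eq:gram} holds. Every mixture of reads and updates of total rate $2$ can be served. The content of a node depends on which groups were used, and not only on $f_1$ and $f_2$.
\end{example}

In a linear system, reads and updates need no locks, since their action at a node does not depend on other nodes. If each request joins the first-come first-served queues of its group on arrival, the answers are those of the sequential execution. An overwrite must read its group before changing it. We count this as one atomic visit to each node.

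\section{Reads and updates}\label{sec:exact}

We first consider demands without overwrites, for which Example~\ref{ex:square} extends to an exactly optimal family.

\begin{theorem}\label{thm:exact}
Let $\alpha$ and $\beta$ be positive integers divisible by $2^a$ and $2^b$, respectively, and let $K\le\binom{a+b}{a}$. There is a linear system on $\alpha\beta$ nodes that serves a demand without overwrites if and only if
\begin{equation}\label{eq:simplex}
\frac1\alpha\sum_{k=1}^K\lambda_{k,\rd}+\frac1\beta\sum_{k=1}^K\lambda_{k,\up}\le1.
\end{equation}
No system with fewer nodes, whatever their size, serves even one file that is read at rate $\alpha/2$ and updated at rate $\beta/2$.
\end{theorem}
\begin{proof}
The nodes are the triples
\[
(p,q,z)\in[\alpha/2^a]\times[\beta/2^b]\times\F_2^{a+b}.
\]
Choose distinct $a$-subsets $S_1,\dots,S_K$ of $[a+b]$. A read group for $f_k$ is obtained by fixing $p$ and the coordinates of $z$ in $S_k$. An update group for $f_k$ is obtained by fixing $q$ and the coordinates outside $S_k$. The vectors $\phi_G$ and $\psi_G$ are the indicator vectors of the groups.

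A read group and an update group for the same file share exactly one node. If $k\ne l$, a coordinate in $S_l\setminus S_k$ is free both in the read groups for $f_k$ and in the update groups for $f_l$. Such groups therefore share an even number of nodes, and \eqref{eq:gram} holds.

For each file, the $\alpha$ read groups partition the nodes into equal parts, as do the $\beta$ update groups. Under any splitting, the average node load is thus the left side of \eqref{eq:simplex}. Uniform splitting gives every node this load.

For the last claim, the read and update loads at a node sum to at most $1$, so their product is at most $1/4$. Now \eqref{eq:meet} gives $N/4\ge\alpha\beta/4$.
\end{proof}

With $\alpha=\beta=2^m$, the system stores $\binom{2m}{m}=\Theta(N/\sqrt{\log N})$ files. Its read groups are Reed's checks for the top-degree coefficients of a Reed--Muller code \cite{reed}. Its read and update vectors together are the logical operators of a quantum Reed--Muller code \cite{zhangfuss}. Disjoint representatives of logical operators have been studied for a different purpose in \cite{jky}.

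\section{Parity $K$-file cores}\label{sec:cores}

An overwrite that visits a read group and a separate update group wastes service. To avoid this, the same set of nodes should do both jobs.

\begin{example}\label{ex:parabola}
Let $q=2^m$ with $m\ge1$, and index $q$ files by $k\in\F_q$. The nodes are the points of $\F_q^2$ and $q$ further points $\infty_b$, $b\in\F_q$. For requests of every kind, $f_k$ uses the groups
\[
\{(x,kx^2+bx+c):x\in\F_q\}\cup\{\infty_b\},\qquad b,c\in\F_q,
\]
with their indicator vectors. Two groups for one file share $1$ or $q+1$ nodes. Groups for different files share $0$ or $2$ nodes, because a quadratic over $\F_q$ has exactly one root precisely when its linear term vanishes. Uniform splitting serves every demand of total rate $q$ on $q^2+q$ nodes. By \eqref{eq:meet}, one file that is overwritten at rate $q$ already needs $q^2$ nodes.
\end{example}

This example stores only about $\sqrt N$ files. Its parabolas are cosets of $m$-dimensional subspaces of $\F_2^{2m}$, and general subspaces allow many more.

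Let $H$ be a simple graph on $[L]$. A \emph{$K$-file core of order $m$ for $H$} is a family of $m$-dimensional subspaces $U_{k,g}\subseteq\F_2^{2m}$, for $k\in[K]$ and $g\in[L]$, such that
\begin{equation}\label{eq:core}
U_{k,g}\cap U_{l,h}=\{0\}\iff k=l\text{ and }gh\in H.
\end{equation}
The points of $\F_2^{2m}$ will be nodes. Cosets of two complementary subspaces share exactly one point, and cosets of two subspaces with nonzero intersection share an even number of points. Hence a coset of $U_{k,g}$ and a coset of $U_{l,h}$ have odd intersection exactly when $k=l$ and $gh\in H$.

\begin{theorem}\label{thm:core}
Fix $L\ge2$ and $\varepsilon>0$. For all sufficiently large $m$, every graph $H$ on $[L]$ has a $K$-file core of order $m$ whenever $K\le2^{(2-\varepsilon)m}$. If $H$ is bipartite, it has one whenever $K\le c_L4^m/\sqrt m$, where $c_L>0$ depends only on $L$.
\end{theorem}

Step 3 below is a multidimensional form of the chaining argument used for Sperner capacities in \cite{gkv}.

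\begin{proof}
Let $\mathcal E$ be the set of $2$-subsets of $[L]$, and let $E=|\mathcal E|$. If $2^a\ge L$, then $L$ distinct lines through the origin of $\F_{2^a}^2$ give pairwise complementary $a$-dimensional subspaces $A_1,\dots,A_L$ of $\F_2^{2a}$. We build the core as a direct sum. Two direct sums meet trivially if and only if they do so in every summand.

\textbf{Step 1: Impose the graph.}
Take one summand $\F_2^{2a}$ for each $e\in\mathcal E$, and in it give $g$ the subspace $A_g$. If $e=\{g,h\}$ is not an edge of $H$, make one exception and give $A_g$ to both $g$ and $h$. The resulting subspaces of $\F_2^{2aE}$ meet trivially exactly on the edges of $H$. We include these summands for every file. It then suffices to make the remaining summands satisfy \eqref{eq:core} for the edges $gh$ of $H$.

If $H$ is bipartite, take $a=\lceil\log_2L\rceil$ and $m'=m-aE$. Index the files by the $m'$-subsets $S$ of $[2m']$. Give one side of $H$ the coordinate subspace on $S$, and the other side the coordinate subspace on the complement of $S$. Since $S$ is disjoint from the complement of $S'$ only when $S=S'$, this is a core for $\binom{2m'}{m'}\ge c_L4^m/\sqrt m$ files. We now turn to general $H$.

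\textbf{Step 2: Separate files for one pair.}
Let $\Gamma=\mathrm{GL}(2a,\F_2)$ and $e=\{g,h\}$. Call $C\subseteq\Gamma$ \emph{$e$-separated} if
\[
\sigma A_g\cap\sigma'A_h\ne\{0\}\quad\text{for all distinct }\sigma,\sigma'\in C.
\]
This condition is symmetric in $g$ and $h$. For each $a$-subset $S$ of $[2a]$, choose an element of $\Gamma$ that maps $A_g$ and $A_h$ to the coordinate subspaces on $S$ and on its complement. These elements form an $e$-separated set of size $\binom{2a}{a}$, and all its left translates are $e$-separated.

Put $P=\lceil3a^2|\Gamma|/\binom{2a}{a}\rceil$. A given element is missed by $P$ independent random translates with probability at most $\exp(-3a^2)<2^{-4a^2}<1/|\Gamma|$. So some $P$ translates cover $\Gamma$, and there is a map $\chi_e:\Gamma\to\mathbb Z_P$ whose fibers are $e$-separated. Fix $a$ so large that $2^a\ge L$ and
\begin{equation}\label{eq:rate}
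\frac{|\Gamma|}{P}\ge\frac{1}{4a^2}\binom{2a}{a}\ge2^{(2-\varepsilon/2)a}.
\end{equation}

\textbf{Step 3: Separate files for all pairs at once.}
Consider arrays $\sigma=(\sigma_p)$ with entries in $\Gamma$ and positions $p\in[n]^{\mathcal E}$. Let $\mathbf 1_e$ be the unit vector in direction $e$. The \emph{syndrome} of $\sigma$ is the list of the sums
\[
\sum_{e\in\mathcal E}\chi_e(\sigma_{q-\mathbf 1_e})\in\mathbb Z_P,\qquad q\in[n+1]^{\mathcal E},
\]
where terms with positions outside $[n]^{\mathcal E}$ are omitted. Some set $\mathcal K$ of at least $|\Gamma|^{n^E}/P^{(n+1)^E}$ arrays has a common syndrome. Index the files by $\mathcal K$, and give the pair $(\sigma,g)$ the subspace $\bigoplus_p\sigma_pA_g$. For a fixed $\sigma$, these $L$ subspaces are pairwise complementary.

Let $\sigma\ne\sigma'$ lie in $\mathcal K$, and let $e=\{g,h\}$. Among the positions where the arrays differ, choose $p$ with the largest coordinate $p_e$, and put $q=p+\mathbf 1_e$. For $e'\ne e$, the position $q-\mathbf 1_{e'}$ has $e$-coordinate $p_e+1$. Its term is therefore omitted or is the same for both arrays. Equality of the syndromes at $q$ gives $\chi_e(\sigma_p)=\chi_e(\sigma'_p)$. Thus $\sigma_pA_g\cap\sigma'_pA_h\ne\{0\}$, as \eqref{eq:core} requires.

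Given $m$, take the largest $n$ for which $a'=m-aE-an^E$ is at least $a$. Bring the order up to $m$ with one more summand, consisting of $L$ pairwise complementary $a'$-dimensional subspaces of $\F_2^{2a'}$ and used by all files. As $m\to\infty$ we have $an^E=(1-o(1))m$ and $(n+1)^E=(1+o(1))n^E$. By \eqref{eq:rate}, $\log_2|\mathcal K|\ge(2-\varepsilon/2-o(1))m$.
\end{proof}

\section{Arbitrary demands}\label{sec:main}

Partition the files into $J$ nonempty \emph{classes}. The \emph{total} of a demand is the vector in $\mathbb R^{3J}_{\ge0}$ obtained by summing the rates of each kind over each class. A system \emph{covers} a set $\D\subseteq\mathbb R^{3J}_{\ge0}$ if $\mathcal S$ contains every demand whose total lies in $\D$. When each class has one file, this says that $\D\subseteq\mathcal S$. By convexity, a system covers a polytope if it covers its vertices. We therefore take $\D$ to be a finite set of $M$ points, which we call \emph{scenarios}.

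An \emph{index} is a triple $i=(z,c,o)$ of a scenario, a class and a kind, and $d_i$ is the corresponding entry of scenario $z$. Write $i\sim j$ if $i$ and $j$ have the same class and conflicting kinds. Their scenarios may differ, and $i\sim i$ for overwrites. A \emph{profile} is a nonnegative vector $x=(x_i)$ whose entries sum to at most $1$ within each scenario. It describes the loads of one node in all scenarios. Define
\begin{equation}\label{eq:phi}
\begin{aligned}
\Phi(\D)=\inf\ &\sum_xw(x)\\
\text{subject to }&\sum_xw(x)\,x_ix_j\ge d_id_j\quad\text{for all }i\sim j,
\end{aligned}
\end{equation}
where $w$ ranges over finitely supported nonnegative weights on profiles. Note that $\Phi(t\D)=t^2\Phi(\D)$.

We use the following fractional form of Pippenger's covering theorem, due to Kahn \cite{kahn}; see also \cite{kahnkayll}.

\begin{lemma}[Pippenger, Kahn]\label{lem:cover}
For all $r$ and $\delta>0$ there is $\eta>0$ with the following property. Let a finite hypergraph have edges of size at most $r$ and nonnegative edge weights of total $Z$. Suppose that the edges through any vertex have total weight at least $1$, and those through any two distinct vertices have total weight at most $\eta$. Then at most $(1+\delta)Z$ edges suffice to cover all vertices.
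\end{lemma}

\begin{theorem}\label{thm:main}
Fix a finite set $\D\subseteq\mathbb R^{3J}_{\ge0}$ and $\varepsilon>0$.
\begin{enumerate}
\item Every storage system that covers $t\D$, with nodes of any size, has at least $\Phi(\D)t^2$ nodes.
\item For $t\ge t_0(\D,\varepsilon)$, if each class has at most $t^{2-\varepsilon}$ files, then some linear system with at most $(\Phi(\D)+\varepsilon)t^2$ nodes covers $t\D$.
\item If $\D$ has no overwrites, then 2) also holds for classes of at most $c_0t^2/\sqrt{\log t}$ files, where $c_0=c_0(\D,\varepsilon)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For 1), place the demand of each class on one fixed file. For each scenario choose a splitting that satisfies \eqref{eq:load}. The loads of each node form a profile. By \eqref{eq:meet}, giving weight $1$ to each node yields a feasible solution for $\Phi(t\D)$.

For 2) and 3), fix a small $\delta>0$. In case 3), delete all indices of kind $\ow$. We may assume that every remaining $d_i$ is positive. Indeed, raising the zero entries slightly only makes covering harder, and the constraints of \eqref{eq:phi} are restored by a small extra weight on the profile with all entries $1/(3J)$. Thus we have a feasible $w$ of total at most $\Phi+\delta$, where $\Phi$ is the original value.

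\textbf{Step 1: Decide where conflicting requests will meet.}
Choose an integer $T'$ so large that $T=T'+6J$ satisfies
\[
\kappa:=\big((T+1)/T'\big)^2\le1+\delta.
\]
Let $s$ be a large integer. For each index $i$ take a set $B_i$ of $\lceil Tsd_i\rceil$ \emph{labels}, these sets being disjoint. For large $s$ we have $|B_i|\le(T+1)sd_i$. A \emph{conflicting pair} consists of distinct labels $g\in B_i$ and $h\in B_j$ with $i\sim j$.

A \emph{block of shape $x$} is a set containing exactly $\lceil T'x_i\rceil+1$ labels from each $B_i$. It contains at most $T$ labels from each scenario. For every profile $x$, spread the weight $\kappa s^2w(x)$ evenly over the blocks of shape $x$. Distinct labels $g\in B_i$ and $h\in B_j$ lie together in a fraction at least $T'^2x_ix_j/(|B_i||B_j|)$ of these blocks. The extra label in each $B_i$ makes this true for $i=j$ as well. The blocks containing a conflicting pair therefore have weight at least
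\[
\frac{\kappa s^2T'^2}{|B_i||B_j|}\sum_xw(x)x_ix_j
\ge\frac{\kappa s^2T'^2d_id_j}{(T+1)^2s^2d_id_j}=1.
\]
Two distinct pairs involve at least three labels, so the blocks containing both have weight $O(s^2\cdot s^{-3})$. A block contains at most $\binom{MT}{2}$ pairs.

Apply Lemma~\ref{lem:cover} with conflicting pairs as vertices and blocks as edges. For all $s\ge s_0$, it gives a family $V$ of blocks that covers every conflicting pair, with
\[
|V|\le(1+\delta)^2(\Phi+\delta)s^2.
\]
The number $L$ of labels is $O(s)$. We enlarge the integer $s_0$ so that $s_0\ge1/\delta$ and $L\le\delta s^2$ for $s\ge s_0$. Assign each conflicting pair to exactly one block of $V$ that contains it. Let $H_v$ be the graph, on all $L$ labels, of the pairs assigned to $v$.

\textbf{Step 2: Replace each block by a core.}
Given $t$, put
\[
m=\lfloor\log_2(t/s_0)\rfloor,\qquad Q=2^m,\qquad s=\lceil t/Q\rceil.
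\]
Then $s_0\le s\le2s_0$ and $t\le sQ\le(1+\delta)t$. In particular, $L$ stays bounded as $t$ grows, and $Q\ge t/(2s_0)$.

Number the files within each class, and let $K'$ be the size of the largest class. For large $t$, Theorem~\ref{thm:core}, applied with $\varepsilon/2$, gives a $K'$-file core $(U^v_{k,g})$ of order $m$ for each $H_v$. In case 3), every conflicting pair joins a read label to an update label, so the bipartite bound applies. Give each core its own $Q^2$ nodes, and number the cosets of each subspace by $[Q]$.

Let $g\in B_{(z,c,o)}$ and $b\in[Q]$. The $k$th file of class $c$ receives a group $G(k,g,b)$ of kind $o$. It is the union, over the blocks $v\in V$ containing $g$, of the $b$th coset of $U^v_{k,g}$. Let $\phi$ and $\psi$, where they are needed, be its indicator vector.

By \eqref{eq:core}, the groups $G(k,g,b)$ and $G(l,h,b')$ have odd intersection in core $v$ exactly when $k=l$ and $gh\in H_v$. Each conflicting pair lies in exactly one $H_v$, and other pairs lie in none. So the inner product of the two groups is $1$ exactly when $k=l$ and $\{g,h\}$ is a conflicting pair. Labels of different classes never conflict. Within a class, a kind that carries $\phi$ always conflicts with a kind that carries $\psi$. This proves \eqref{eq:gram}, except when $g=h$ is an overwrite label, where the inner product is so far always $0$.

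For each overwrite label $g$, add $Q^2$ further nodes carrying a $K'$-file core $(U_{k,1},U_{k,2})$ of order $m$ for a single edge. Add the $b$th cosets of $U_{k,1}$ and $U_{k,2}$ to $G(k,g,b)$. Include the first in the support of $\phi$ and the second in the support of $\psi$. This changes the inner product exactly when $g=h$ and $k=l$. Now \eqref{eq:gram} holds in all cases, and Lemma~\ref{lem:linear} gives a linear system. Its number of nodes is at most
\[
(|V|+L)Q^2\le\big((1+\delta)^2(\Phi+\delta)+\delta\big)(1+\delta)^2t^2,
\]
which is at most $(\Phi+\varepsilon)t^2$ for small enough $\delta$.

\textbf{Step 3: Split the requests.}
Consider a demand whose total is $t$ times scenario $z$. Send a request of kind $o$ for the $k$th file of class $c$ to $G(k,g,b)$, with $g\in B_{(z,c,o)}$ and $b\in[Q]$ chosen uniformly. A label $g\in B_i$ of this scenario receives total rate $td_i/|B_i|\le Q/T$.

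Whatever its file, a request with label $g$ visits a given node of a core $v\ni g$ with probability $1/Q$. Each label thus puts load at most $1/T$ on that node. The block $v$ contains at most $T$ labels of scenario $z$, so the load is at most $1$. A node added for an overwrite label has load at most $2/T\le1$. Hence \eqref{eq:load} holds.
\end{proof}

With one class and one scenario, $\Phi$ has a closed form.

\begin{corollary}\label{cor:one}
Fix $\lambda,\omega,\varepsilon>0$, and let $1\le K\le t^{2-\varepsilon}$. The least number of unit-size nodes that serves every demand with total read rate $\lambda t$ and total update rate $\omega t$ is $(4\lambda\omega+o(1))t^2$. With overwrites in place of updates, it is
\[
\begin{cases}
(4\lambda\omega+o(1))\,t^2,&\lambda\ge\omega,\\
((\lambda+\omega)^2+o(1))\,t^2,&\lambda\le\omega.
\end{cases}
\]
\end{corollary}
\begin{proof}
For updates, $x_\rd x_\up\le1/4$, with equality at $(1/2,1/2)$. For overwrites, let $w$ be feasible with total $Z$, and put $Y=\sum_xw(x)x_\ow^2\ge\omega^2$. Since $x_\rd\le1-x_\ow$, the Cauchy--Schwarz inequality gives
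\[
\lambda\omega+Y\le\sum_xw(x)x_\ow\le\sqrt{ZY}.
\]
So $Z\ge(\lambda\omega+Y)^2/Y$. Over $Y\ge\omega^2$, this is smallest at $Y=\omega\max(\lambda,\omega)$, which gives the stated constants. They are attained by the single profiles $(1/2,1/2)$ and $(\lambda,\omega)/(\lambda+\omega)$, respectively.
\end{proof}

If no node served two files, the lower bound would apply to each file separately, and $K$ times as many nodes would be needed. Coding across files therefore saves a factor of $(1-o(1))K$ in Corollary~\ref{cor:one}.

For general $\D$, a simple formula gives $\Phi$ up to an absolute constant. It charges each request the peak rate of the requests that conflict with it. The proof uses correlated sampling \cite{broder,kleinberg}.

\begin{proposition}
Let $p_i=\max_{j\sim i}d_j$, and let $A$ be the maximum, over the scenarios, of the sum of $p_id_i$ over the indices of that scenario. Then $A\le\Phi(\D)\le6A$.
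\end{proposition}
\begin{proof}
Since $x_j\le1$, a feasible $w$ has $\sum_xw(x)x_i\ge p_id_i$. Summing over a scenario gives the lower bound.

For the upper bound, let $a^z_c$ be the sum of $p_id_i$ over scenario $z$ and class $c$. Draw independent unit exponential variables $X_1,\dots,X_J$. In scenario $z$, select the class $c$ with $a_c^z>0$ that minimizes $X_c/a^z_c$, if there is one. Set $x_i=p_id_i/a^z_c$ on its indices and $x_i=0$ on the others. This random profile takes finitely many values.

Let $i\sim j$ have class $c$, scenarios $z,z'$, and $d_id_j>0$. Class $c$ is selected in both scenarios with probability
\[
\Big(\sum_{c'}\max\Big\{\frac{a^z_{c'}}{a^z_c},\frac{a^{z'}_{c'}}{a^{z'}_c}\Big\}\Big)^{-1}
\ge\frac{a^z_ca^{z'}_c}{A(a^z_c+a^{z'}_c)}.
\]
Within class $c$, the value $p_i$ depends only on the kind, and $p_\ow=\max(p_\rd,p_\up)$. The rates of kinds $\rd,\up,\ow$ are at most $p_\up$, $p_\rd$ and $\min(p_\rd,p_\up)$, respectively. So $a^z_c$ and $a^{z'}_c$ are both at most $3p_\rd p_\up\le3p_ip_j$. Hence
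\[
\mathbb E[x_ix_j]\ge\frac{p_ip_jd_id_j}{A(a^z_c+a^{z'}_c)}\ge\frac{d_id_j}{6A},
\]
and $6A$ times the distribution of $x$ is feasible in \eqref{eq:phi}.
\end{proof}

Since $K\le N$, the exponent $2$ in the class sizes of Theorem~\ref{thm:main} cannot be increased. We do not know whether the factor $\sqrt{\log t}$ in part 3) is necessary. It cannot be removed by finding larger cores, because Lov\'asz's theorem on pairs of subspaces \cite{lovasz} gives $K\le\binom{2m}{m}$ for any core of order $m$ whose graph has an edge.

\end{document}
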